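# Rollout Sample Complexity of Path Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive path integral control (MPPI) chooses each action as a softmax average of $n$ random rollouts. We determine how a finite $n$ affects this controller when it runs indefinitely on a linear plant with quadratic costs and Gaussian disturbances. An MPPI step is an attention head whose query is the state, and this leads to an explicit exponent $\alpha>1$. The controller follows its infinite-sample limit for $n^{\alpha-1+o(1)}$ steps and no longer. With stable rollouts and a recovery condition, implied by standard terminal costs or by long horizons without warm start, its mean squared action error at all large times is $n^{-\min\{1,\alpha-1\}+o(1)}$. When the limit is the optimal controller, the excess average cost has the same order. The hardmax regime causes two stronger failures. Unstable rollouts lead to divergence for every $n$, and there is a stable plant, with the optimal terminal cost, whose average cost grows like $\ln n$. Normalizing the query removes both failures and restores the rate $1/n$.

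## 1. Introduction

Sampling-based planners are a basic component of model-based reinforcement learning (Williams et al., 2017; Nagabandi et al., 2019; Hansen et al., 2022). MPPI perturbs a nominal plan with Gaussian noise, simulates the perturbed plans, and averages them with softmax weights. Its main computational resource is the number $n$ of rollouts per step.

Closed-loop stability of such planners has been posed as an open problem (see Yoon and Kim, 2026b). Recent results for linear plants cover a finite operating time, during which the state stays in a compact set. Gaussian disturbances eventually leave every compact set. Those results therefore do not say whether the loop is stable, or whether its long-run cost converges as $n$ grows. We call the speed of this convergence the *rollout sample complexity*.

Our starting point is the analysis of attention by Bohbot et al. (2025). They observe that a softmax average has a parametric error with a constant exponential in the squared norm of the query. Balancing this constant against the tail of the query, at an effective radius of order $\sqrt{\ln n}$, gives a slower rate. For very large scores, softmax turns into hardmax. In MPPI the query is the state, so each softmax error changes all later queries, and the hardmax regime decides whether the loop recovers.

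Our contributions are as follows.

- In Section 4, we bound the error of one step and identify its saturation at radius $\sqrt{2\ln n}$.
- In Section 5, we find the exact exponents of the tracking time (Theorem 5.3) and of the long-run error (Theorem 5.5). We then show that more rollouts can make the cost arbitrarily large on a stable plant (Theorem 5.8), and give a remedy (Theorem 5.9).
- In Section 6, we compute the exact exponent of the time for which MPPI holds an unstable scalar plant.

## 2. Background and related work

**One step of MPPI.** Yoon et al. (2022) bound the Monte Carlo error of an update, and Yi et al. (2024) prove contraction of the infinite-sample optimizer. An update is a self-normalized importance sampling estimate (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). The role of the tail index of the weights is well known (Vehtari et al., 2024). Saturation is a form of the freezing transition of the random energy model (Derrida, 1981; Ben Arous et al., 2005).

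**MPPI in closed loop.** The closest work is Yoon and Kim (2026a). For linear plants with the Riccati terminal cost, they prove practical stability over a finite time, on paths that remain in a compact sublevel set. Yoon and Kim (2026b) and Lei et al. (2026) give finite-sample guarantees beyond the linear-quadratic setting. Ito et al. (2026) study infinite-sample stability. The preprint *A Hidden Path* (arXiv:2612.40082) studies warm starts and bounds finite-time exit probabilities. To our knowledge, the long-run rate under Gaussian disturbances and matching closed-loop lower bounds were not known.

**Saturated control.** It is classical that bounded inputs cannot hold an unstable plant against unbounded noise (see Ramponi et al., 2010), and that saturation can destabilize a linear feedback (Fuller, 1969). Our recovery criteria adapt arguments of Rawlings and Muske (1993) and Grimm et al. (2005). Our comparisons of entry and exit probabilities follow the approach of Freidlin and Wentzell (1984).

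**Relation to Bohbot et al. (2025).** We borrow their effective-radius argument, their notion of horizon, and their use of Gaussian extremes. They study attention for a fixed token distribution and a fixed number of layers. Here the law of the query depends on all earlier errors, and the bounds must hold for unbounded time.

## 3. Mathematical preliminaries

### 3.1 Path integral control

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with $x_0$ fixed, $B\ne0$, and $w_t$ i.i.d. $\mathcal N(0,W)$, $W\succ0$. For $Q,R\succ0$, the average cost of a controller is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,[x_t^\top Qx_t+u_t^\top Ru_t].$$
A matrix is *stable* if its spectral radius is less than one.

Fix a base gain $K_0$, which is zero in the usual algorithm, and put $A_0=A+BK_0$. A plan is $V=(v_0,\dots,v_{h-1})\in\mathbb R^p$. Its rollout from $x$ runs the noiseless plant for $h$ steps with actions $K_0x_k+v_k$. Let $J(x,V)$ be the sum of its stage costs and a terminal cost $x_h^\top Px_h$, where $P\succeq0$.

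**Definition 3.1 (MPPI).** Fix $\lambda>0$, $\Sigma=I_h\otimes\Sigma_0\succ0$ and $\theta\in\{0,1\}$. Start from $\bar V_0=0$. At time $t$, draw fresh i.i.d. $Z_1,\dots,Z_n\sim\mathcal N(0,I_p)$, and let $z_t$ be their average with weights proportional to
$$\exp\big(-J(x_t,\bar V_t+\Sigma^{1/2}Z_i)/\lambda+\theta|Z_i|^2/2\big).$$
Set
$$V_t=\bar V_t+\Sigma^{1/2}z_t,\qquad u_t=K_0x_t+EV_t,\qquad \bar V_{t+1}=SV_t,$$
where $E$ extracts the first block. Either $S=0$ (*cold start*), or $S$ drops the first block and appends a zero block (*warm start*).

The choice $\theta=0$ gives plain softmax weights. The choice $\theta=1$, with $K_0=0$ and $R=\lambda\Sigma_0^{-1}/2$, gives the weights of Williams et al. (2017).

### 3.2 MPPI as attention

For $s=(x,\bar V)$, define the quadratic function
$$\mathcal C_s(z)=J(x,\bar V+\Sigma^{1/2}z)/\lambda+(1-\theta)|z|^2/2.$$
Write $I+D$ for its Hessian and $Ls$ for its minimizer. We assume $D\succeq0$, which holds for both choices above. Then $z_t=f_n(Ls_t)$, where
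$$f_n(m)=\frac{\sum_i\omega_m(Z_i)Z_i}{\sum_i\omega_m(Z_i)},\qquad \omega_m=\frac{d\mathcal N(m,(I+D)^{-1})}{d\mathcal N(0,I)}.$$
This is an attention head with query $(I+D)m$, keys and values $Z_i$, and key biases $-Z_i^\top DZ_i/2$. Its infinite-sample limit is $m$. Put $e_n(m)=f_n(m)-m$.

The closed loop is
$$s_{t+1}=Ms_t+Nz_t+(w_t,0),\qquad M=\begin{pmatrix}A_0&BE\\0&S\end{pmatrix},\quad N=\begin{pmatrix}BE\\S\end{pmatrix}\Sigma^{1/2}.$$

**Definition 3.2 (Ideal loop).** The ideal loop $(s_t^*,u_t^*)$ has the same initial state and disturbances, and uses $z_t=Ls_t^*$. Its transition matrix is $M_*=M+NL$. We write $\mathcal J_n$ and $\mathcal J_*$ for the average costs of the two loops.

We assume throughout that $M_*$ is stable. In the *Riccati case*, $\theta=1$ and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. The ideal action is then the optimal action $K_*x$ at every state, so $M_*$ is stable and $\mathcal J_*$ is the optimal cost.

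**Notation.** Set $r=\sqrt{2\ln n}$ and $\|z\|_D^2=z^\top(I+D)z$. Constants $c,C>0$ may depend on all fixed parameters, including dimensions, but not on $n$ or $t$. Unless stated otherwise, $n$ is large.

## 4. Convergence of the MPPI map

For $a>1$, let
$$\Lambda_a=a(a-1)(I+D)(I+aD)^{-1},\qquad \Psi_a(m)=(1+|m|)^{2a}e^{m^\top\Lambda_am/2}.$$
We measure the errors of the denominator and numerator together by
$$\Delta=\Big|\frac1n\sum_i\big(\omega_m(Z_i)-1,\ \omega_m(Z_i)(Z_i-m)\big)\Big|.$$
A step is *accurate* if $\Delta\le1/2$. In that case $|e_n(m)|\le2\Delta\le1$.

**Proposition 4.1 (Fixed query).** For fixed $a>1$ and $\epsilon>0$, and all $m$,
$$\mathbb P(\Delta>\epsilon)\le Cn^{1-a}\Psi_a(m).$$
If $a\le2$, then also
$$v_n(m):=\mathbb E\big[|e_n(m)|^2;\Delta\le\tfrac12\big]+\big|\mathbb E[e_n(m);\Delta\le\tfrac12]\big|\le Cn^{1-a}\Psi_a(m).$$

These bounds say nothing when $|m|>r$. Let $\Pi_r$ be the projection, in the norm $\|\cdot\|_D$, onto the Euclidean ball of radius $r$.

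**Proposition 4.2 (Saturation).** For all $b,\delta>0$,
$$\sup_{|m|\le br}\mathbb P\big(|f_n(m)-\Pi_rm|>\delta r\big)\to0.$$

At scale $r$, MPPI thus minimizes $\mathcal C_s$ under the constraint $|z|\le r$.

## 5. Convergence of the closed loop

### 5.1 Horizon and tracking time

**Definition 5.1 (Horizon and exponent).** Let $\Gamma$ be the stationary covariance of $Ls_t^*$, assumed nonzero. The *attention horizon* of the loop is $H=\|\Gamma\|^{1/2}$. Its *exponent* is the unique $\alpha>1$ such that
$$\|\Gamma^{1/2}\Lambda_\alpha\Gamma^{1/2}\|=1.$$

**Remark 5.2 (Interpretation).** The matrix $\Lambda_a/(a-1)$ is nondecreasing in $a$ and lies between $I$ and $aI$. Hence $\alpha$ is well defined, and
$$\sqrt{\tfrac14+H^{-2}}-\tfrac12\ \le\ \alpha-1\ \le\ H^{-2}.$$
The horizon compares the corrections that the plant needs with the exploration noise. We have $\alpha>2$ if $H^2<1/2$, and $\alpha<2$ if $H>1$. Since $\Gamma$ is linear in $W$, every $\alpha>1$ occurs.

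**Theorem 5.3 (Tracking time).** Fix $\epsilon>0$, and let $\tau_n$ be the first time at which $|s_t-s_t^*|>\epsilon$. Then
$$\frac{\ln\tau_n}{\ln n}\to\alpha-1\quad\text{in probability}.$$

No stability of $A_0$ is needed. Following the ideal loop for $T$ steps therefore takes $T^{1/(\alpha-1)+o(1)}$ rollouts per step.

### 5.2 Long-run convergence

**Definition 5.4 (Recovery).** The loop *recovers* if $A_0$ is stable and every orbit of $\Phi(s)=Ms+N\Pi_1(Ls)$ tends to zero.

**Theorem 5.5 (Long-run rate).** Suppose that the loop recovers, and let $\beta=\min\{1,\alpha-1\}$.

1. Uniformly over $t\ge(\ln n)^2$, we have $\mathbb E|u_t-u_t^*|^2=n^{-\beta+o(1)}$. The upper bound holds for all $t\ge0$.
2. We have $|\mathcal J_n-\mathcal J_*|\le n^{-\beta+o(1)}$.
3. In the Riccati case, $\mathcal J_n-\mathcal J_*=n^{-\beta+o(1)}$.

If $\alpha>2$, every factor $n^{o(1)}$ can be replaced by one between two positive constants.

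**Proposition 5.6 (Criteria for recovery).** Let $A_0$ be stable. The loop recovers, and $M_*$ is stable, in each of the following cases.

1. $A_0^\top PA_0+Q+K_0^\top RK_0\preceq P$, with either start and any $h$.
2. The start is cold and $h>1+\kappa^2$, where $\kappa$ satisfies $J(x,0)\le\kappa\,x^\top Qx$ for all $x$ and all planning horizons.

The first case holds when $P$ is the value matrix of the base policy. In the second, a finite $\kappa$ always exists, so it covers the Riccati case for every stable $A_0$ and all large $h$.

### 5.3 Sketch of proof of Theorem 5.5

**Step 1: Near the ideal loop.** While the two loops are close, the query is a bounded perturbation of a Gaussian. Integrating Proposition 4.1 over a ball of radius $O(r)$ bounds the probability of an inaccurate step by $n^{1-\alpha+o(1)}$.

**Step 2: Return.** After an inaccurate step, the state is still $O(r)$. By Proposition 4.2 it follows $\Phi$, and rejoins the ideal loop in polylogarithmic time.

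**Step 3: Lower bound.** With probability $n^{1-\alpha+o(1)}$, an unusual state meets a single rollout that outweighs all the others.

Complete proofs of all results are in Appendix B.

### 5.4 Hardmax regime

Neither part of Definition 5.4 can be dropped.

**Proposition 5.7 (Unstable rollouts).** If $A_0$ has an eigenvalue $\mu$ with $|\mu|>1$, then for every $n\ge1$, almost surely, $\liminf_t|\mu|^{-t}|x_t|>0$.

**Theorem 5.8 (More rollouts can be worse).** There is an instance of the Riccati case with a stable three-dimensional plant, a scalar input, $K_0=0$ and $h=1$, for which
$$\mathcal J_*=6\qquad\text{and}\qquad c\ln n\le\mathcal J_n\le C\ln n.$$

On this plant, MPPI converges to the optimal controller on every fixed time interval. Yet for large $n$, its long-run cost exceeds that of applying no control at all. A rare disturbance starts an oscillation, and the saturated actions sustain it.

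### 5.5 Normalizing the query

Transformers can keep their scores bounded by normalizing queries (Henry et al., 2020). The analogue here is to replace $(\Sigma,\lambda)$ at time $t$ by $(\nu_t^2\Sigma,\nu_t^2\lambda)$, where $\nu_t=(1+|s_t|^2)^{1/2}$. This leaves the ideal loop unchanged.

**Theorem 5.9 (Normalized MPPI).** For any $A_0$ and any $H$, the normalized controller satisfies
$$\sup_t\mathbb E|s_t|^2\le C,\qquad \sup_t\mathbb E|u_t-u_t^*|^2+|\mathcal J_n-\mathcal J_*|\le C/n.$$

## 6. The scalar plant

Let the state and input be scalar, with
$$B=h=\theta=1,\qquad K_0=0,\qquad \Sigma=\sigma^2,\qquad R=\lambda/(2\sigma^2).$$
The ideal loop has multiplier $A_*=AR/(R+P)$, and
$$D=\frac PR,\qquad H^2=\frac{(A-A_*)^2W}{\sigma^2(1-A_*^2)},\qquad \alpha(\alpha-1)(1+D)H^2=1+\alpha D.$$

**Theorem 6.1 (Lifetime).** Suppose $A>1>A_*$, and let $T_n$ be the first time at which $|x_t|\ge\ln n$. In probability,
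$$\frac{\ln T_n}{\ln n}\to\gamma:=\frac{\sigma^2}{(A-1)^2W}\left(\frac1{1-A_*^2}+\frac1{A^2-1}\right)^{-1}.$$

For example, take $A=2$, $Q=4/5$, $R=1$, $P=4$ and $\sigma^2=W$. This is a Riccati case. MPPI tracks the optimal controller for $n^{5/16+o(1)}$ steps and loses the plant after $n^{21/32+o(1)}$ steps.

## 7. Conclusion

On linear-quadratic problems, one explicit exponent governs how long MPPI follows its infinite-sample limit and, under recovery, its long-run error. Saturation can make the limits in $n$ and in time disagree, even on a stable plant. Normalizing the query prevents this.

The results are asymptotic in $n$ at fixed dimension. Recovery is a sufficient condition, and we do not claim that it is necessary. The long-run behavior of unnormalized MPPI remains open when $A_0$ has spectral radius exactly one, as do exact exponents for nonlinear plants.

## Appendix A. Tools

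Let $X_i$ be i.i.d. centered real random variables. We use two published inequalities.

- **von Bahr–Esseen.** For $1\le a\le2$, $\ \mathbb E|\sum_{i\le n}X_i|^a\le2n\,\mathbb E|X_1|^a$.
- **Fuk–Nagaev.** For $a\ge2$ and $y>0$,
$$\mathbb P\Big(\Big|\sum_{i\le n}X_i\Big|>y\Big)\le C_a\frac{n\,\mathbb E|X_1|^a}{y^a}+2\exp\Big(-\frac{c_ay^2}{n\,\mathbb EX_1^2}\Big).$$

Put $\zeta=\max_i|Z_i|$, so that $|f_n(m)|\le\zeta$ for every $m$. Gaussian tail bounds give, for fixed $b>1$ and all $k\ge1$,
$$\mathbb P(\zeta>r+1)\le e^{-r/2},\qquad \mathbb P(\zeta>br)\le n^{1-b^2+o(1)},\qquad \|\zeta\|_{L^k}\le C(r+\sqrt k).\tag{1}$$

In the closed loop, write $m_t=Ls_t$, and let $e_t,\Delta_t,\zeta_t$ be the quantities of step $t$. Let $\mathcal F_t$ be generated by the rollouts and disturbances before time $t$. The difference $d_t=s_t-s_t^*$ satisfies
$$d_0=0,\qquad d_{t+1}=M_*d_t+Ne_t,\qquad u_t-u_t^*=Fd_t+Ge_t,\tag{2}$$
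where $F$ is a fixed matrix and $G=E\Sigma^{1/2}$. Both $N$ and $G$ are nonzero. We fix a norm $|\cdot|_*$ in which $M_*$ contracts by a factor $\rho_*<1$.

If $A_0$ is stable, so is $M$. Unrolling the recursions and using (1) then gives
$$\sup_t\big\|\,|s_t|+|s_t^*|+|e_t|\,\big\|_{L^k}\le C(r+\sqrt k).\tag{3}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

We have $\omega_m(z)=\det(I+D)^{1/2}e^{\phi(m,z)/2}$, where $\phi(m,z)=|z|^2-\|z-m\|_D^2$. Completing the square gives
$$a\phi(m,z)-|z|^2=m^\top\Lambda_am-(z-z_a)^\top(I+aD)(z-z_a),\quad z_a=a(I+aD)^{-1}(I+D)m.\tag{4}$$
The summands $\xi_i$ in the definition of $\Delta$ are centered. By (4),
$$\mathbb E|\xi_i|^a\le C(1+|m|)^ae^{m^\top\Lambda_am/2}.$$

For $a\le2$, the von Bahr–Esseen inequality, applied to each coordinate, gives $\mathbb E\Delta^a\le Cn^{1-a}\Psi_a(m)$. This implies the tail bound.

For $a>2$, apply the Fuk–Nagaev inequality. Its exponential term is at most $C(\mathbb E|\xi_1|^2/n)^{a-1}$. Since $(a-1)\Lambda_2\preceq\Lambda_a$, the tail bound follows again.

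Finally, on an accurate step, $e_n(m)$ differs by at most $2\Delta^2$ from the centered vector $n^{-1}\sum_i\omega_m(Z_i)(Z_i-m)$. Thus, for $a\le2$,
$$v_n(m)\le6\,\mathbb E[\Delta^2;\Delta\le\tfrac12]+\mathbb E[\Delta;\Delta>\tfrac12]\le C\,\mathbb E\Delta^a.\qquad\square$$

### B.2 Proof of Proposition 4.2

Let $z^*=\Pi_rm$ and $\varsigma=\|z^*-m\|_D$. The unit ball centered at $(1-2/r)z^*$ lies in the ball of radius $r-1$, so its expected number of samples is at least $ce^r$. By Chernoff's bound, it contains at least half its expected number, except with probability $e^{-ce^r}$. Both $\omega_m$ and the Gaussian density vary on it by factors of at most $e^{Cr}$. On this event,
$$\sum_i\omega_m(Z_i)\ge ne^{-\varsigma^2/2-Cr}.\tag{5}$$

The projection inequality gives
$$\|z-m\|_D^2\ge\varsigma^2+|z-z^*|^2-Cr\qquad\text{for }|z|\le r+1.\tag{6}$$
Hence the samples with $|Z_i|\le r+1$ and $|Z_i-z^*|>\delta r/2$ have expected total weight at most $ne^{-\varsigma^2/2-\delta^2r^2/8+Cr}$. By Markov's inequality and (5), their share of the weight tends to zero in probability, uniformly in $m$. By (1), with probability tending to one there is no sample beyond radius $r+1$. $\square$

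### B.3 Three lemmas on Gaussian queries

Write $\varepsilon_n$ for a quantity of the form $n^{1-\alpha}e^{Cr}$ if $\alpha\le2$, and $C/n$ if $\alpha>2$.

**Lemma B.1 (Effective radius).** Let $g$ be a centered Gaussian vector with covariance $\preceq\Gamma$. Let $X$ be Gaussian with bounded mean and covariance. Let $m$ be a random vector with $|m-g|\le C_0$ on an event $\mathcal G$. If the samples are independent of $(g,X,m,\mathcal G)$, then for fixed $\epsilon>0$,
$$\mathbb P(\mathcal G,\Delta>\epsilon)\le n^{1-\alpha}e^{Cr},\qquad \mathbb E[(1+|X|)v_n(m);\mathcal G]\le\varepsilon_n.$$

*Proof.* Write $g=\operatorname{Cov}(g)^{1/2}\eta$ with $\eta$ standard. By Definition 5.1, $g^\top\Lambda_\alpha g\le|\eta|^2$.

On $\mathcal G\cap\{|\eta|,|X|\le br\}$, we have $(1+|X|)\Psi_\alpha(m)\le e^{|\eta|^2/2+Cr}$. The Gaussian density cancels $e^{|\eta|^2/2}$, so the expectation over this set is at most $r^pe^{Cr}$. Since $v_n\le2$, the set where $|\eta|$ or $|X|$ exceeds $br$ contributes at most $n^{-\alpha}$ to either quantity when $b$ is large. Proposition 4.1 with $a=\alpha$ proves the first claim, and the second when $\alpha\le2$.

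If $\alpha>2$, then $g^\top\Lambda_2g\le|\eta|^2/(\alpha-1)$. So $\Psi_2(m)\mathbf 1_{\mathcal G}$ is bounded in $L^q$ for some $q>1$. Use Proposition 4.1 with $a=2$ and Hölder's inequality. $\square$

Let $v$ be a unit leading eigenvector of $\Gamma^{1/2}\Lambda_\alpha\Gamma^{1/2}$, and set
$$\hat m=\Gamma^{1/2}v,\qquad \hat z=\alpha(I+\alpha D)^{-1}(I+D)\hat m,\qquad \hat\phi=\phi(\hat m,\hat z).$$
Then $\hat z-\hat m=(\alpha-1)(I+\alpha D)^{-1}\hat m\ne0$, so $\hat\phi<|\hat z|^2$. Together with (4), this gives
$$\alpha\hat\phi=1+|\hat z|^2,\qquad 0<1/\hat\phi<\alpha-1.\tag{7}$$

**Lemma B.2 (One rollout takes over).** Fix $C_0>0$ and a nonzero matrix $N'$ with $p$ columns. There is $\varrho>0$ with $\varrho^2/2=(\ln n)/\hat\phi+O(r)$ such that, whenever $|m-\varrho\hat m|\le C_0$,
$$\mathbb P(|N'e_n(m)|>C_0)\ge n^{1-\alpha}e^{\varrho^2/2-Cr}.$$

*Proof.* Fix a vector $y$ with
$$\langle N'y,N'(\hat z-\hat m)\rangle\ge0,\qquad |N'y|>C_0+\|N'\|(C_0+2).$$
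Define $\varrho$ by $\varrho^2\hat\phi/2=\ln n+C_1r$, and let $\mathbb B$ be the unit ball centered at $\varrho\hat z+y$. For $z\in\mathbb B$, we have $\phi(m,z)=\varrho^2\hat\phi+O(\varrho)$. For $C_1$ large, it follows that $\omega_m\ge ne^r$ on $\mathbb B$. By (7),
$$\mathbb P(Z_i\in\mathbb B)\ge e^{-\varrho^2|\hat z|^2/2-Cr}\ge n^{-\alpha}e^{\varrho^2/2-C'r}.$$

Let $\mathcal E_i$ be the event that $Z_i\in\mathbb B$ and
$$\sum_{j\ne i}\omega_m(Z_j)(1+|Z_j-m|)\le2n(1+\sqrt p).$$
This inequality is independent of $Z_i$, and has probability at least $1/2$ by Markov's inequality. The $n$ events $\mathcal E_i$ are disjoint. On $\mathcal E_i$, we have $|e_n(m)-(Z_i-m)|\le Cre^{-r}\le1$. The choice of $y$ then gives $|N'e_n(m)|>C_0$. Sum over $i$. $\square$

**Lemma B.3 (The ideal loop visits this query).** Let $\ell=\lceil r^3\rceil$ and $\varrho=O(r)$. On the event $|s_t^*|\le r^2$,
$$\mathbb P\big(|Ls^*_{t+\ell}-\varrho\hat m|\le3\mid\mathcal F_t\big)\ge e^{-\varrho^2/2-Cr}.$$

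*Proof.* Write $Ls^*_{t+\ell}=LM_*^\ell s_t^*+\xi$. The first term has norm at most one, and $\xi$ is independent of $\mathcal F_t$. Let $\xi'=LM_*^\ell s'$, where $s'$ is an independent stationary ideal state. Then $\xi+\xi'\sim\mathcal N(0,\Gamma)$. This vector is within distance one of $\varrho\Gamma^{1/2}v$ with probability at least $e^{-\varrho^2/2-Cr}$. The probability that $|\xi'|>1$ is smaller than every power of $n$. $\square$

### B.4 Proof of Theorem 5.3

**Lower bound.** Choose $\epsilon'\in(0,1/2]$ with $2\epsilon'\sum_j\|M_*^jN\|\le\epsilon$. If $\Delta_j\le\epsilon'$ for all $j<t$, then $|d_t|\le\epsilon$ by (2). Apply Lemma B.1 with $g=L(s_t^*-\mathbb Es_t^*)$. The probability that $t$ is the first index with $\Delta_t>\epsilon'$ is at most $n^{1-\alpha}e^{Cr}$. Thus
$$\mathbb P(\tau_n\le T)\le Tn^{1-\alpha}e^{Cr}.$$

**Upper bound.** Use Lemma B.2 with $N'=N$ and $C_0=3+\epsilon(1+\|L\|+\|M_*\|)$. Suppose that the visit in Lemma B.3 occurs. Then either $\tau_n\le t+\ell$, or $|m_{t+\ell}-\varrho\hat m|\le C_0$. In the second case, $|Ne_{t+\ell}|>C_0$ implies $|d_{t+\ell+1}|>\epsilon$. Hence, on $|s_t^*|\le r^2$,
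$$\mathbb P(\tau_n\le t+\ell+1\mid\mathcal F_t)\ge n^{1-\alpha}e^{-Cr}.$$
With probability tending to one, $|s_t^*|\le r^2$ for all $t\le n^\alpha$. Iterating over consecutive blocks gives $\mathbb P(\tau_n>n^{\alpha-1+\delta})\to0$ for every $\delta\in(0,1)$. $\square$

### B.5 Proof of Theorem 5.5

Let $c_*=\sup_{|e|\le1}|Ne|_*$. Call time $t$ *locked* if $|d_t|_*\le1+c_*/(1-\rho_*)$. Time zero is locked. By (2), an accurate step keeps the loop locked, and $\ell$ accurate steps lock it from any $|d_t|=O(r)$.

**Step 1: Leaving.** Lemma B.1 gives
$$\mathbb P(t\text{ locked},\ \Delta_t>\tfrac12)\le n^{1-\alpha}e^{Cr}.\tag{8}$$

**Step 2: Returning.** By (3) with $k=r^2$, there is $b$ such that $\mathbb P(|s_t|+|s_t^*|>br)\le n^{-\alpha}$ for all $t$. Choose $\delta>0$ so small that both of the following hold:

- $\Phi(s)=M_*s$ for $|s|_*\le\delta$.
- $\mathbb P(\Delta_t>\frac12\mid\mathcal F_t)\le n^{-1/2}$ when $|s_t|_*\le\delta r$.

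The second is possible by Proposition 4.1 with $a=2$.

The map $\Phi$ is Lipschitz. Every orbit enters the forward-invariant open set $\{|s|_*<\delta/2\}$. By compactness, there is $T_0$ such that $\Phi^{T_0}$ maps $\{|s|\le b\}$ into this set.

Suppose $|s_t|+|s_t^*|\le br$. Apply Proposition 4.2 to each of the next $T_0$ steps. With conditional probability $1-o(1)$, uniformly in the starting point, we obtain $|s_{t+T_0}|_*\le\delta r$ and $|d_{t+T_0}|=O(r)$.

An accurate step with $|w|\le\sqrt r$ preserves $|s|_*\le\delta r$. So the following $\ell$ steps are all accurate, except with probability $\ell(n^{-1/2}+Ce^{-cr})=o(1)$. Thus $t+T_0+\ell$ is locked with conditional probability at least $1/2$.

**Step 3: A bound for all times.** Consider the $\ell$ blocks of length $T_0+\ell$ preceding $t$. The probability that none ends at a locked time is at most $2^{-\ell}+\ell n^{-\alpha}$. If there is no room for these blocks, use the locked time zero instead. Sum (8) over the window. The event $\mathcal B_t$ that $t$ is not locked, or that step $t$ is inaccurate, then satisfies
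$$\sup_t\mathbb P(\mathcal B_t)\le n^{1-\alpha}e^{Cr}.\tag{9}$$

Hölder's inequality with exponent $r^2$, together with (3), gives
$$\mathbb E\big[(|e_t|+|s_t^*|)^2;\mathcal B_t\big]\le n^{1-\alpha}e^{Cr}.$$
Outside $\mathcal B_t$, use Lemma B.1 with $X=s_t^*$. We obtain
$$\sup_t\Big(\mathbb E|e_t|^2+\big\|\mathbb E[e_ts_t^{*\top}]\big\|\Big)\le\varepsilon_n.\tag{10}$$

**Step 4: Upper bounds.** By (2),
$$(x_t,u_t)-(x_t^*,u_t^*)=\sum_{j\le t}\Theta_{t-j}e_j,\qquad \sum_k\|\Theta_k\|<\infty.$$
By (10), its second moment is $O(\varepsilon_n)$.

For $j\le t$, the vector $(x_t^*,u_t^*)$ is a uniformly bounded linear image of $s_j^*$, plus a centered term independent of $e_j$. So the cross term in the expected stage cost is also $O(\varepsilon_n)$ by (10). This proves all the upper bounds.

**Step 5: Lower bounds.** Suppose $\alpha\le2$ and $t\ge\ell$. Use Lemma B.2 with $N'=G$. Take $C_0$ larger than both $3+|Ld_t|$ and $1+|Fd_t|$ at all locked times. By Lemma B.3, the probability that $|Ls_t^*-\varrho\hat m|\le3$ is at least
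$$e^{-\varrho^2/2-Cr}=n^{-1/\hat\phi+o(1)}.$$
By (7), this dominates (9). Lemma B.2 therefore shows that $|Ge_t|$ and $|u_t-u_t^*|$ both exceed one with probability at least $n^{1-\alpha}e^{-Cr}$.

Suppose $\alpha>2$. By (9), $m_t$ lies in a fixed compact set with probability at least $1/2$. For any convergent sequence $m^{(n)}\to m$, Lyapunov's central limit theorem and Slutsky's lemma show that $\sqrt n\,e_n(m^{(n)})$ converges in law to a Gaussian with covariance
$$\mathbb E\big[\omega_m(Z)^2(Z-m)(Z-m)^\top\big]\succ0.$$
Variance is lower semicontinuous under convergence in law. Hence $\operatorname{tr}\operatorname{Cov}(Ge_n(m))\ge c/n$ uniformly on the compact set. It follows that $\mathbb E|Ge_t|^2$ and $\mathbb E|u_t-u_t^*|^2$ are both at least $c/n$.

In the Riccati case, $u_t-K_*x_t=Ge_t$. Complete the square with the Riccati equation and telescope, using (3) for the boundary term:
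$$\mathcal J_n-\mathcal J_*=\limsup_T\frac1T\sum_{t<T}\mathbb E\big[(Ge_t)^\top(R+B^\top PB)Ge_t\big].$$
This proves the third claim. $\square$

### B.6 Proof of Proposition 5.6

The map $\Phi$ uses the minimizer $z$ of $\mathcal C_s$ over the unit ball. Let $V$ be the resulting plan and $x^+$ the next state. In case 1, the terminal inequality shows that the shifted plan $V^{\rm sh}$ satisfies
$$J(x^+,V^{\rm sh})\le J(x,V)-x^\top Qx.\tag{11}$$

*Case 1, warm start.* Strong convexity gives $\mathcal C_s(z)\le\mathcal C_s(0)-|z|^2/2$. By (11), $J(x,\bar V)$ decreases by at least $\lambda|z|^2/2$ at each step. So $z_t\to0$, and stability of $M$ gives $s_t\to0$.

*Case 1, cold start.* Let $U(x)=\lambda\min_{|z|\le1}\mathcal C_{(x,0)}(z)$. Shifting a plan does not increase $|z|$. So (11) gives $U(x^+)\le U(x)-x^\top Qx$, and the orbit tends to zero.

*Case 2.* We have $U(x)\le\kappa\,x^\top Qx$. Some state $x_k$ of the minimizing rollout, with $1\le k<h$, therefore satisfies $x_k^\top Qx_k\le\kappa\,x^\top Qx/(h-1)$. From $x^+$, use $v_1,\dots,v_{k-1}$ followed by zeros. This plan is feasible, and gives
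$$U(x^+)\le U(x)-\Big(1-\frac{\kappa^2}{h-1}\Big)x^\top Qx.$$

The same arguments without the constraint $|z|\le1$ show that $M_*$ is stable. $\square$

### B.7 Proof of Proposition 5.7

Choose a nonzero complex linear form $\psi$ with $\psi M=\mu\psi$. Since $S$ is nilpotent, $\psi$ is nonzero on the $x$ coordinates. Put $y_t=\psi s_t$. Since $|z_t|\le\zeta_t$, the limit $y_\infty=\lim_t\mu^{-t}y_t$ exists almost surely, and
$$\big|\mu^{t+1}y_\infty-\mu y_t-\psi(w_t,0)\big|\le C\zeta_t+C\sum_{j\ge1}|\mu|^{-j}(\zeta_{t+j}+|w_{t+j}|).$$
The right side is finite and independent of $(\mathcal F_t,w_t)$, and its law does not depend on $t$.

The Gaussian variable $\psi(w_t,0)$ is nonzero. So $|\mu y_t+\psi(w_t,0)|$ exceeds any fixed level with a probability bounded below uniformly in $y_t$. Thus $\mathbb P(y_\infty\ne0\mid\mathcal F_t)\ge c_n>0$ for all $t$. Lévy's zero-one law gives $y_\infty\ne0$ almost surely.

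Finally, $|\bar V_t|\le C\sum_{j=1}^h\zeta_{t-j}=o(t)$ almost surely, so the growth occurs in $x_t$. $\square$

### B.8 Proof of Theorem 5.8

**Step 1: The plant.** Let $e^{i\vartheta}=(4+3i)/5$, which is not a root of unity. We will choose $\rho<1$ close to one. Let $A$ be the companion matrix of
$$\chi(z)=(z-\rho e^{i\vartheta})(z-\rho e^{-i\vartheta})(z-3/4),$$
with ones above the diagonal and last row $\psi^\top$. Set
$$B=(0,0,1)^\top,\quad W=I,\quad P=\operatorname{diag}(1,2,3),\quad R=\tfrac1{100},\quad Q=I-\frac{3R}{3+R}\psi\psi^\top,$$
and take $\Sigma=1$, $\lambda=2R$.

Since $|\psi|^2\le19$, we have $Q\succ0$. Also $A^\top PA=\operatorname{diag}(0,1,2)+3\psi\psi^\top$ and $B^\top PA=3\psi^\top$. Hence $P$ solves the Riccati equation, and
$$K_*=-\frac3{3+R}\psi^\top,\qquad \mathcal J_*=\operatorname{tr}P=6,\qquad u_t=f_n(K_*x_t).$$
The upper bound on $\mathcal J_n$ follows from (3).

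For each root $\mu$ of $\chi$, the eigenvector $v_\mu=(1,\mu,\mu^2)^\top$ satisfies $\psi^\top v_\mu=\mu^3$. Moreover, $B=\sum_\mu v_\mu/\chi'(\mu)$. Expand $x/r=\sum_\mu y_\mu\mu^{-3}v_\mu$. Write $y$ for the coefficient of $\rho e^{i\vartheta}$ and $y'$ for that of $3/4$. Uniformly for $\rho$ near one,
$$\psi^\top x/r=2\operatorname{Re}y+y',\qquad y^+=\rho e^{i\vartheta}\big(y+gu/r+O(|w|/r)\big),\qquad y'^+=\tfrac34y'+O\big((|u|+|w|)/r\big),$$
where
$$1/g=(1-e^{-2i\vartheta})\big(1-\tfrac3{4\rho}e^{-i\vartheta}\big).$$
At $\rho=1$, we have $1/g=-0.144+0.708i$. So $\operatorname{Re}g\le-c<0$ for $\rho$ near one.

**Step 2: Two kinds of steps.** For $b\ge2$, call a step *$b$-mild* if $\zeta,|w|\le br$. Such a step satisfies $|y'^+|\le\frac34|y'|+C_1b$, with $C_1$ independent of $b$ and $\rho$. It therefore preserves $|y'|\le5C_1b$.

For small $\delta>0$, call a step *calm* if
$$|w|\le\delta r,\qquad \zeta\le(1+\delta)r,\qquad f_n(r)\ge(1-\delta)r,\qquad f_n(-r)\le-(1-\delta)r.$$
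Calm steps are $2$-mild. Both properties are independent across steps.

In dimension one, $f_n$ is nondecreasing. Apply Proposition 4.1 at $m=\pm(1-\delta/2)r$, with $a>1$ such that $a(1-\delta/2)^2<1$. Together with (1), it shows that a step fails to be calm with probability at most $n^{-\gamma_0}$, where $\gamma_0>0$ depends only on $\delta$. On a calm step with $|K_*x|\ge r$,
$$|u/r+\operatorname{sign}(\psi^\top x)|\le\delta.$$

**Step 3: Calm steps amplify the oscillation.** We claim that there are $\delta$, $T$ and $\rho_0<1$ with the following property. For each $b\ge2$ there is $Y_b\ge1$ such that, for all $\rho\in[\rho_0,1)$, any $T$ calm steps starting from $|y_0|\ge Y_b$ and $|y_0'|\le5C_1b$ give
$$|y_T|\ge\rho^T|y_0|+1.\tag{12}$$

Put $\varphi_j=\arg y_0+j\vartheta$. During these steps, $y_j=\rho^j|y_0|e^{i\varphi_j}+O(T)$. For $Y_b$ large, it follows that $u_j/r=-\operatorname{sign}(\cos\varphi_j)+O(\delta)$ whenever $|\cos\varphi_j|\ge\delta$. Projecting $y_T$ on the direction $e^{i\varphi_T}$ gives
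$$|y_T|\ge\rho^T|y_0|+\sum_{j<T}\rho^{T-j}\operatorname{Re}\big(ge^{-i\varphi_j}u_j/r\big)-C\delta T.$$

The angles $\varphi_j$ equidistribute, uniformly in $\arg y_0$. The circular mean of $e^{-i\varphi}\operatorname{sign}(\cos\varphi)$ is $2/\pi$. So the terms after $\rho^T|y_0|$ sum to at least
$$T\Big(-\frac2\pi\operatorname{Re}g-C\delta-o_T(1)-CT(1-\rho)\Big).$$
Choose $\delta$ small, then $T$ large, then $\rho_0$ close to one. This proves (12). We may assume $Y_b\ge Y_2$.

**Step 4: Starting the oscillation.** Suppose $|y'|\le10C_1$ and $\zeta\le2r$. Consider the disturbance that leaves $y'^+$ unchanged and adds $Y_2+1$ to $y^+$ in its radial direction. It has norm $O(r)$. Every disturbance within distance $cr$ of it gives $|y^+|\ge Y_2$ and $|y'^+|\le10C_1$.

Call such a step a *kick*. Its conditional probability is at least $n^{-q}$, where $q$ depends on neither $b$ nor $\rho$.

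Now choose, in this order:

- $b\ge2$ with $b^2>q+3$.
- An integer $k\ge1$ with $(k+1)\gamma_0>q+1$.
- $b'$ such that any $j\le T$ steps that are $b$-mild give $|y_j|\ge\rho^T|y_0|-b'+1$.
- $Y^*=Y_b+(k+1)b'$ and $k'=k+\lceil2kb'\rceil$.
- $\rho\in[\rho_0,1)$ with $(1-\rho^T)Y^*\le1/2$.

Define the *deficit* as $(Y^*-|y|)_+$. A block of $T$ steps satisfying (12) lowers the deficit by at least $1/2$, or brings it to zero. Any $T$ or fewer $b$-mild steps raise it by at most $b'$.

An *attempt* starts from $|y'|\le5C_1b$ and has three parts: a fixed number of calm steps that bring $|y'|$ below $10C_1$, a kick, and $\lceil2Y^*\rceil$ calm blocks. It has bounded length and succeeds with conditional probability at least $n^{-q}/2$. By (12) with $b=2$, it ends with deficit zero.

**Step 5: The oscillation persists.** Consider the $\lceil n^{q+1}\rceil$ steps preceding any time $t\ge\lceil n^{q+1}\rceil$. The following events hold with probability tending to one, uniformly in $t$.

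- The window starts with $|y'|\le r$, by (3), and all its steps are $b$-mild, by (1). Thus $|y'|\le5C_1b$ after its first $\lceil r\rceil$ steps.
- Any $k'T$ consecutive steps in the window contain at most $k$ that are not calm. This follows from a union bound and the choice of $k$.
- At least one of $cn^{q+1}$ disjoint attempts succeeds.

After a successful attempt, divide time into blocks of length $T$. Starting from zero, the deficit returns to zero within $k'$ blocks. Until then it is at most $kb'$ at block boundaries, so (12) applies to every calm block. By induction, it never exceeds $(k+1)b'$.

Hence $|y_t|\ge1$, and so $|x_t|\ge cr$, with probability tending to one. This gives $\mathcal J_n\ge c\ln n$. $\square$

### B.9 Proof of Theorem 5.9

Since $J$ is homogeneous of degree two, the normalized update is $\nu_tf_n(Ls_t/\nu_t)$. So (2) holds with $e_t=\nu_te_n(Ls_t/\nu_t)$.

The query now has norm at most $\|L\|$. Apply Proposition 4.1 with $a=2$ on accurate steps. On inaccurate steps, apply it with $a=5$ and use (1) and the Cauchy–Schwarz inequality. This gives
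$$\mathbb E[|e_t|^2\mid\mathcal F_t]\le C\nu_t^2/n,\qquad \big|\mathbb E[e_t\mid\mathcal F_t]\big|\le C\nu_t/n.$$

Therefore $a_t=(\mathbb E|s_t|_*^2)^{1/2}$ satisfies
$$a_{t+1}\le\rho_*a_t+Cn^{-1/2}(1+a_t)+C,$$
and is bounded for large $n$. Estimate (10) follows with $C/n$ on the right. Step 4 of Appendix B.5 completes the proof. $\square$

### B.10 Proof of Theorem 6.1

On the $x$ coordinate, $\Phi$ is odd and increasing, with $\Phi(y)=\max\{A_*y,Ay-\sigma\}$ for $y\ge0$. Its positive fixed point is $\bar y=\sigma/(A-1)$.

**Step 1: Minimal energy.** Consider finite nonnegative sequences $(\xi_j)$ that drive $y^+=\Phi(y)+\xi_j$ from zero to at least $\bar y$. We claim that the infimum of the energy $\sum_j\xi_j^2/W$ is $\gamma$.

By monotonicity, we can keep only the steps at which the path sets a new record, without raising the energy. An increasing path uses the slope $A_*$ until it reaches some value $y$, and the slope $A$ afterwards. The Cauchy–Schwarz inequality on each part gives
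$$\sum_j\xi_j^2\ge(1-A_*^2)y^2+(A^2-1)(\bar y-y)_+^2\ge W\gamma.$$
Conversely, $\Phi$ dominates both affine maps. Two long geometric sequences, joined at the minimizing $y$, approach equality.

**Step 2: Upper bound on $T_n$.** Fix $\eta>0$. Some finite sequence of energy at most $\gamma+\eta$ drives zero above $\bar y$, and then, followed by zeros, above $3\bar y$. By monotonicity and symmetry, this sequence or its negative drives every point of $[-2\bar y,2\bar y]$ outside $[-3\bar y,3\bar y]$.

The disturbances follow $r\xi_j$ within distance one with probability at least $n^{-\gamma-\eta-o(1)}$. By Proposition 4.2, the state then reaches $|x|\ge2\bar yr$ with conditional probability tending to one.

From any such state, with probability tending to one, the next $\lceil r\rceil$ steps satisfy $\zeta\le r+1$ and $|w|\le\sqrt r$. Each of them multiplies $|x|-\frac32\bar yr$ by at least $A$, so $|x|$ exceeds $\ln n$. Repeating these trials gives $\mathbb P(T_n>n^{\gamma+2\eta})\to0$.

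**Step 3: Sampling errors do not help the escape.** Fix $\delta>0$. We claim that for $|x|\le\bar yr$, except with probability smaller than every power of $n$,
$$|Ax+u|\le r\Phi(|x|/r)+\delta r.\tag{13}$$

Here $\omega_m(z)\propto e^{-P(Ax+\sigma z)^2/\lambda}$. Use the notation of Appendix B.2, and call $z$ *bad* if $|Ax+\sigma z|>|Ax+\sigma z^*|+\delta r/2$. A bad point satisfies
$$|z-z^*|\ge cr,\qquad \omega_m(z)\le e^{-cr^2}\omega_m(z^*)\le Cne^{-\varsigma^2/2-cr^2}.$$

By Gaussian and Chernoff bounds, the following hold outside an event of the stated probability. Inequality (5) holds, $\zeta\le r^2$, and every interval $I=[j,j+1]$, $j\in\mathbb Z$, contains at most $e^r\max\{1,n\mathbb P(Z\in I)\}$ samples.

The bad samples in each interval then weigh at most $ne^{-\varsigma^2/2-cr^2+Cr}$. This follows from (6) if the interval meets $[-r,r]$, and from the last display otherwise. By (5), the total share of bad samples is at most $e^{-c'r^2}$. This proves (13).

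**Step 4: Lower bound on $T_n$.** Put $y_t=|x_t|/r$, and fix a small $\eta>0$. With probability tending to one, (13) holds at all times up to $n^\gamma$ at which $y_t\le\bar y$. At those times,
$$y_{t+1}\le\Phi(y_t)+\delta+|w_t|/r.$$
On $[\eta,\bar y-\eta]$, we have $y-\Phi(y)\ge c_\eta>0$. Choose $T$ large depending on $\eta$, and then $\delta$ small. Suppose that $t\le n^\gamma$ is the first time with $y_t\ge\bar y-\eta$. There are two cases.

- The preceding $T$ values all lie in $[\eta,\bar y-\eta]$. Then $\sum(|w_j|/r+\delta)\ge c_\eta T-\bar y$ over those steps. This forces $\sum w_j^2/(Wr^2)\ge\gamma$.
- The path rose from below $\eta$ in at most $T$ steps. Prepend an input $\eta$ and append an input $A\eta$. Step 1 gives $\sum(|w_j|/r+\delta)^2\ge W\gamma-(1+A^2)\eta^2$.

In both cases, a sum of at most $T$ squared standard Gaussians exceeds $(\gamma-\eta)r^2$. For each $t$, this has probability at most $n^{-\gamma+\eta+o(1)}$. A union bound gives $\mathbb P(T_n\le n^{\gamma-2\eta})\to0$. $\square$
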